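# The Sketching Schedule Learned by CPD-MWU

Claude

*Autonomous unpublished manuscript*

## 1. Overview

The CPD-MWU algorithm of (Gittens et al., 2020) computes a canonical polyadic decomposition by sketched alternating least squares (ALS). It chooses the sketching rate by multiplicative weights, rewarding each rate for the decrease in error that it produces per unit time. In their experiments, the preferred rate moves from aggressive to conservative. We ask which schedule the algorithm learns, and what that schedule costs.

The answer barely depends on the tensor. The sum of the weights, each multiplied by its runtime, is asymptotically conserved. This forces the sketch size at iteration $t$ to be $\sqrt t$, up to a slowly varying factor set by the initial weights. The regret is polylogarithmic, yet on every noisy tensor the algorithm needs polynomially more work than the best fixed rate (Table 1).

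Section 2 states the model and two structural conditions, and verifies them for Gaussian sketches without assuming bounded iterates or good conditioning. Section 3 shows that every rate except the most conservative is eventually abandoned. Section 4 proves the conservation law and finds the schedule, including its constant. Section 5 shows that no choice of learning rate removes the loss of efficiency, and Section 6 traces this loss to the division by runtime.

| Choice of sketch sizes | Work to reach average gap $\delta$ |
|---|---|
| Best fixed size | $O(\delta^{-2})$ |
| CPD-MWU, infinite list, fixed learning rate $\eta$ | $\Theta(\delta^{-3}h(1/\delta))$ |
| CPD-MWU, $N$ doubling sizes, any $\eta$ | $\Omega(\delta^{-3+\gamma}/N^2)$ for all $\gamma>0$ |
| The same, with $\eta$ tuned for regret | $\Omega(\delta^{-5}/(N^4\ln N))$ |
| Loss not divided by runtime | $O(\delta^{-2}\log^2(1/\delta))$ |

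Table 1: Work and gap are defined in Section 2. The function $h$ is determined by the initial weights, and its order lies between $\log\log$ and $\log$.

The closest earlier results are Theorems 2 and 3 of the supplement to (Gittens et al., 2020). The first gives convergence when every rate used is conservative enough to decrease the objective. The second gives $O(\sqrt T)$ regret for a guarded variant that rejects bad steps. Our results need neither conservative rates nor a guard.

Gain per unit cost has also been used to set batch sizes (Balles et al., 2017), and growing sample sizes are analyzed in (Friedlander & Schmidt, 2012; Byrd et al., 2012). Those rules do not use multiplicative weights. That regret can mislead when actions affect later losses is the point of (Arora et al., 2012). Here the effect arises on every noisy tensor, with no adversary.

## 2. Structural Conditions for CPD-MWU

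Normalize $\|\mathcal X\|_F=1$ and fix the target rank $R$. We assume that $\mathcal X$ is *noisy*, meaning that
$$f_{\min}=\inf\|\mathcal X-[\![\mathbf A,\mathbf B,\mathbf C]\!]\|_F>0.$$
Iteration $t=0,1,\dots$ updates one factor, in cyclic order. With $\mathbf X=\mathbf X_{(1)}$ and $\mathbf M=(\mathbf C\odot\mathbf B)^T$, the update of the first factor is $\mathbf A\leftarrow\mathbf X\mathbf S(\mathbf M\mathbf S)^\dagger$.

Let $f_t$ be the error before iteration $t$, and let $g_t\in[f_{\min},1]$ be the error that an unsketched update would leave. We measure stationarity by the *gap* $D_t=f_t-g_t\ge0$. In the notation of (Gittens et al., 2020), $D_t(f_t+g_t)=\|\mathbf{RP}\|_F^2$.

The algorithm has a finite or infinite list of integer sketch sizes $\ell_1<\ell_2<\cdots$, and initial weights $w_{0,i}=\pi_i>0$ with $\sum_i\pi_i\ell_i<\infty$. Write $x_i=1/\ell_i$. A fresh sketch of size $\ell_i$ takes time $\ell_i$ and leaves error $g_t+\xi_{t,i}$, where $\xi_{t,i}\geq0$.

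CPD-MWU draws $i_t$ with probabilities $p_{t,i}\propto w_{t,i}$ and takes the corresponding step, so $f_{t+1}=g_t+\xi_t$ with $\xi_t=\xi_{t,i_t}$. With probability $\varepsilon\in(0,1]$ it also evaluates every size and updates the weights:
$$w_{t+1,i}=w_{t,i}\exp\Big(-\eta\,\zeta_t\,\frac{(g_t+\xi_{t,i})-f_t}{\ell_i}\Big).\tag{1}$$
Here $\zeta_t$ equals $1/\varepsilon$ with probability $\varepsilon$ and is zero otherwise. Given the past, $i_t$, $\zeta_t$ and the sketches are independent. We write $\mathbb E_t$ for expectation given the past, and $\beta_{t,i}=\mathbb E_t\xi_{t,i}$.

The *work* is $W_T=\sum_{t<T}\mathbb E_t\ell_{i_t}$. The evaluations in (1) are not charged, which only strengthens the lower bounds. The *average gap* is $G_T/T$, where
$$G_T=\sum_{t<T}D_t=f_0-f_T+\sum_{t<T}\xi_t.\tag{2}$$

**Assumption 1** (Sketching penalty)**.** *There are constants $0<c\le C$, and numbers $b_t\in[c,C]$ determined by the past, such that*
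$$\beta_{t,i}\ge cx_i,\qquad|\beta_{t,i}-b_tx_i|\le Cx_i^2,\qquad\mathbb E_t\xi_{t,i}^4\le Cx_i^4.$$

**Assumption 2** (Larger sketches are better)**.** *For consecutive sizes there are constants $c_i>0$ such that $\beta_{t,i}-\beta_{t,i+1}\ge c_i$.*

By (2) and Assumption 1, a fixed size $\ell$ gives $\mathbb EG_T/T\le f_0/T+2C/\ell$. Taking $T$ and $\ell$ of order $1/\delta$ gives the first row of Table 1.

**Lemma 1.** *Suppose that the sketches are Gaussian, $\ell_1\ge R+8$, and the initial model is not orthogonal to $\mathcal X$. Then both assumptions hold, with $b_t=\frac12g_t\operatorname{rank}(\mathbf M)$. The constants $c$ and $C$ depend only on $R$ and $f_{\min}$.*

*Proof.* We use the standard distribution theory of Gaussian sketches; see (Ahfock et al., 2021). Let the $r$ columns of $\mathbf U$ be an orthonormal basis of the row space of $\mathbf M$, and put $\mathbf E=\mathbf X(\mathbf I-\mathbf{UU}^T)$. The new model is
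$$\big(\mathbf{XU}+\mathbf{ES}(\mathbf U^T\mathbf S)^\dagger\big)\mathbf U^T,$$
and $\mathbf{ES}$ is independent of $\mathbf U^T\mathbf S$.

If the current model is not orthogonal to $\mathcal X$, then $\mathbf{XU}\ne0$. Given $\mathbf U^T\mathbf S$, the inner product of the new model with $\mathbf X$ is then Gaussian with mean $\|\mathbf{XU}\|_F^2>0$. So non-orthogonality persists almost surely, as it does under an unsketched step, and $1\le r\le R$ throughout.

By Pythagoras and rotation invariance, a sketch of size $\ell$ has penalty
$$\xi=g_t(\sqrt{1+Z}-1),\qquad Z\overset d=\sum_k\sigma_k\,\mathbf n_k^T\mathbf V^{-1}\mathbf n_k.$$
The $\sigma_k$ are the squared singular values of $\mathbf E/g_t$, which sum to one. The $\mathbf n_k$ are independent standard Gaussian vectors, and $\mathbf V$ is an independent $r\times r$ Wishart matrix with $\ell$ degrees of freedom. Each quadratic form is distributed as a ratio $\chi^2_r/\chi^2_{\ell-r+1}$ of independent variables. Hence
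$$\mathbb EZ=\frac r{\ell-r-1},\qquad\mathbb EZ^4\le\prod_{j=0}^3\frac{r+2j}{\ell-r-1-2j}.$$
The last two bounds of Assumption 1 follow from $Z/2-Z^2/8\le\sqrt{1+Z}-1\le Z/2$.

Adding an independent Wishart matrix to $\mathbf V$ couples $Z$ with the variable $Z'\le Z$ of any larger size. By Cauchy–Schwarz,
$$\mathbb E\big[\sqrt{1+Z}-\sqrt{1+Z'}\big]\ge\mathbb E\frac{Z-Z'}{2+Z}\ge\frac{(\mathbb EZ-\mathbb EZ')^2}{\mathbb E[Z(2+Z)]}.$$
This gives Assumption 2. The same inequality with $Z'=0$ gives $\beta_{t,i}\ge cx_i$. □

The implementation in (Gittens et al., 2020) uses row sampling, a proximal term, and one rate for each sweep through the three factors. We do not verify the assumptions for that variant. Our unconditional results concern Gaussian sketches, $\lambda=0$, and one draw per factor update.

The proofs use three consequences of standard martingale inequalities (Hall & Heyde, 1980; Dubins & Savage, 1965). Let $N_T$ be a square-integrable martingale with $N_0=0$ and predictable variation $V_T$.

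- **(M1)** Almost surely $N_T=O(\sqrt{1+V_T}\log(2+V_T))$. If the increments are bounded in $L^2$, then almost surely $N_T=o(T)$.
- **(M2)** If the increments are bounded in $L^4$, then $\mathbb E\max_{t\le T}N_t^4=O(T^2)$.
- **(M3)** Let $U_s\in[0,B]$ be adapted, with conditional means $m_s$. With probability at least $1-B/(\kappa\Lambda)$, we have $\sum_{s<t}U_s\ge(1-\kappa)\sum_{s<t}m_s-\Lambda$ for all $t$.

Define
$$u_T=\sum_{t<T}b_t,\qquad\hat G_T=\sum_{t<T}\zeta_tD_t,\qquad\Xi_{T,i}=\sum_{t<T}\zeta_t\xi_{t,i}.$$
Then (1) becomes
$$w_{T,i}=\pi_ie^{\eta\Gamma_{T,i}},\qquad\Gamma_{T,i}=x_i(\hat G_T-\Xi_{T,i}).\tag{3}$$
The next lemma shows that the score $\Gamma_{T,i}$ is nearly a parabola in $x_i$.

**Lemma 2.** *Under Assumption 1 there is a random variable $Y$, with $\mathbb EY^4$ bounded in terms of $C$ and $\varepsilon$ alone, such that for all $T$ and $i$,*
$$\ell_i\Big|\Xi_{T,i}-\sum_{t<T}\beta_{t,i}\Big|\le YT^{0.6}\ell_i^{0.3}.$$
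*Consequently,*
$$|\Gamma_{T,i}-(x_i\hat G_T-x_i^2u_T)|\le e_T(x_i),\qquad e_T(x):=CTx^3+YT^{0.6}x^{1.7}.\tag{4}$$

*Proof.* The martingales $N_{T,i}=\ell_i\sum_{t<T}(\zeta_t\xi_{t,i}-\beta_{t,i})$ have increments bounded in $L^4$, uniformly in $i$. By (M2),
$$\mathbb E\sum_{k\ge0}\sum_i\frac{\max_{T\le2^k}N_{T,i}^4}{2^{2.4k}\ell_i^{1.2}}=O\Big(\sum_k2^{-0.4k}\sum_{\ell\ge1}\ell^{-1.2}\Big)=O(1).$$
Take $Y$ to be twice the fourth root of the double sum. Assumption 1 then gives (4). □

Finally, $f_T\le1+\xi_{T-1}$ is bounded in $L^4$, so $f_T=O(T^{0.3})$ almost surely by Borel–Cantelli.

## 3. Elimination of Aggressive Sketching Rates

**Theorem 1.** *Let Assumptions 1 and 2 hold. Almost surely, for each $j$ that is not last in the list, $p_{t,j}$ decays exponentially in $t$, and size $\ell_j$ is drawn only finitely often. This remains true if the last entry of a finite list is replaced by the unsketched solve.*

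In particular, if the unsketched solve is on the list, the iterates eventually follow ordinary CPD-ALS, and $\sum_tD_t<\infty$. This holds for every learning rate, even though the other entries may increase the error.

*Proof.* If the last entry is unsketched, its penalty is zero, and Assumption 2 for the last pair follows from $\beta_{t,i}\ge cx_i$.

We use induction on $j$. If all earlier sizes are drawn finitely often, then $\beta_{t,i_t}\le\beta_{t,j}$ for large $t$. By (2) and (M1),
$$\hat G_T=\sum_{t<T}\beta_{t,i_t}+o(T)\le\Xi_{T,j}+o(T),\qquad\Xi_{T,j}-\Xi_{T,j+1}\ge c_jT-o(T).$$
Therefore
$$\begin{aligned}\Gamma_{T,j}-\Gamma_{T,j+1}&=(x_j-x_{j+1})(\hat G_T-\Xi_{T,j})-x_{j+1}(\Xi_{T,j}-\Xi_{T,j+1})\\&\le-x_{j+1}c_jT+o(T).\end{aligned}$$
So $p_{T,j}\le w_{T,j}/w_{T,j+1}$ decays exponentially. The conditional Borel–Cantelli lemma completes the induction. □

## 4. The Square-Root Schedule

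To see how fast the algorithm moves along the list, we take the list to be infinite.

**Assumption 3** (Regular initial weights)**.** *There is a nondecreasing function $h\to\infty$, with $h(L)=O(\log L)$ and $h(L\log L)\sim h(L)$, such that for every $\rho>1$,*
$$\sum_{L\le\ell_i\le\rho L}\pi_i\ell_i=e^{-(1+o(1))h(L)}\qquad\text{as }L\to\infty.$$

For example, let the list contain all large integers. The weights $\pi_i=\ell_i^{-2-\alpha}$ with $\alpha>0$ give $h(L)=\alpha\log L$, and $\pi_i=(\ell_i\log\ell_i)^{-2}$ gives $h(L)=2\log\log L$. Summing over dyadic windows shows that $\sum\pi_i\ell_i<\infty$ forces $h(L)\ge(1-o(1))\log\log L$.

**Theorem 2.** *Let Assumptions 1–3 hold, fix $\eta>0$, and put*
$$L_T=\sqrt{\eta u_T/h(\sqrt T)}.$$
*Almost surely:*

1. *The sum $\sum_i\ell_iw_{T,i}$ converges to a finite positive limit.*
2. *The sketch size concentrates at $L_T$, in the sense that $\mathbb E_T|\ell_{i_T}/L_T-1|\to0$.*
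3. *The accumulated gap satisfies $G_T\sim2\sqrt{u_Th(\sqrt T)/\eta}$.*
4. *The regret in the conditional mean losses satisfies*
$$\sup_i\sum_{t<T}\Big(\sum_jp_{t,j}x_j(\beta_{t,j}-D_t)-x_i(\beta_{t,i}-D_t)\Big)=O(\log^3T).$$

The tensor enters the schedule only through $u_T/T\in[c,C]$. For Gaussian sketches with full-rank system matrices, this ratio is $R/2$ times the average of the errors $g_t$. The conditioning of the problem plays no further role.

The average gap is $\delta\asymp1/L_T$, and the work is $W_T\asymp TL_T\asymp\delta^{-3}h(1/\delta)$. Part 4 does not prevent this, because regret evaluates the competing rates at the iterates of CPD-MWU, and not along their own runs.

The intuition for the exponent is as follows. By (4), the score peaks at $x=G/(2u)$, while (2) gives $dG\approx x\,du$. Together these yield $G\propto\sqrt u$.

More precisely, the proof shows that $(u_T,G_T)$ follows a level curve of $\sum_i\pi_i\ell_ie^{\eta(x_iG-x_i^2u)}$. Such curves are the mixture boundaries of (Robbins, 1970), which explains the iterated logarithm. The cancellation in Step 2 below is the one built by design into the Squint algorithm (Koolen & van Erven, 2015). Here the reciprocal runtime plays the part of their learning rate.

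We first show that sizes well below the peak carry negligible weight.

**Lemma 3.** *Let $0\le y_T\to0$ and*
$$v_{T,i}=\pi_i\exp\big(\eta u_T(2y_Tx_i-\theta_{T,i}x_i^2)\big).$$
*Suppose that $\theta_{T,i}\ge\theta_0>0$ and $\theta_{T,i}=1+O(x_i+T^{-0.1})$ for large $T$, uniformly over $\ell_i\le T$. Put $z_T=\max(y_T,T^{-1/2}\log T)$. Under Assumption 3, for each $\kappa\in(0,1)$ and all large $T$,*
$$\sum_{x_i>(1+\kappa)z_T}\ell_iv_{T,i}\le T^{-10}\sum_iv_{T,i}.$$

*Proof.* Drop the index $T$, and let $\mathcal J=\{j:z/(1+\kappa/2)\le x_j\le z\}$. Assumption 3 gives $\sum_{\mathcal J}\pi_j\ge T^{-O(1)}$.

Put $\phi_i=2zx_i-\theta_ix_i^2$. For $j\in\mathcal J$ we have $\phi_j\ge z^2(1-\kappa^2/4-o(1))$. Now let $x_i>(1+\kappa)z$. If $x_i\ge2z/\theta_0$, then $\phi_i\le0$. Otherwise $\theta_i=1+o(1)$ uniformly, and $\phi_i\le z^2(1-\kappa^2+o(1))$. In both cases $\phi_i-\phi_j\le-\kappa^2z^2/2$.

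Replacing $z$ by $y$ in the linear terms can only decrease this difference, since $x_i>x_j$. As $uz^2\ge c\log^2T$, we obtain
$$v_i/\pi_i\le e^{-\eta c\kappa^2(\log^2T)/2}\,v_j/\pi_j.$$
Multiply by $\pi_i\ell_i\pi_j$ and sum over $i$ and $j$. □

*Proof of Theorem 2.* All estimates hold almost surely, and the implied constants may be random. Put
$$\bar x_t=\sum_ip_{t,i}x_i,\qquad a_T=\sum_{t<T}b_t\bar x_t,\qquad Q_T=\sum_{t<T}\sum_ip_{t,i}x_i^2.$$

**Step 1: a preliminary bound.** By Theorem 1, $\bar x_t\to0$, and $Q_T\le x_ja_T/c+O(1)$ for each fixed $j$. Thus $a_T=o(T)$ and $Q_T=o(a_T)+O(1)$.

The martingales $\sum(\xi_t-\mathbb E_t\xi_t)$ and $\sum(\xi_t^2-\mathbb E_t\xi_t^2)$ have predictable variation $O(Q_T)$. By (M1) and (2), both $G_T$ and $\sum_{t<T}\xi_t^2$ are $O(1+a_T)$. Since $D_t\le1+\xi_{t-1}$, we have $D_t^2\le2D_t+4\xi_{t-1}^2$. So the martingale $\hat G_T-G_T$ has predictable variation $O(1+a_T)$. Using (2) and (M1) again,
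$$G_T,\ \hat G_T=a_T+O\big(\sqrt{1+a_T}\,\log T+T^{0.3}+Q_T\big).\tag{5}$$

By Lemma 2 and Assumption 1, the weights (3) satisfy the hypotheses of Lemma 3, with $y_T=\hat G_T/(2u_T)$ and $\theta_{T,i}=\ell_i\Xi_{T,i}/u_T$. Taking $\kappa$ small and using (5) gives $\bar x_T\le0.51\,a_T/u_T+O(T^{-1/2}\log T)$. Hence
$$a_{T+1}\le(1+0.51\,b_T/u_T)\,a_T+O(T^{-1/2}\log T).$$
Since $\sum_{t\ge1}(b_t/u_t)^2<\infty$, the product of these multipliers up to time $T$ has order $u_T^{0.51}\asymp T^{0.51}$. Dividing by the product and summing shows that $a_T=O(T^{0.51})$.

Call $i$ *active* if $x_i\le T^{-0.48}$. Lemma 3 shows that the inactive indices carry a share at most $T^{-10}$ of the weights, with or without the factors $\ell_i$. So $Q_T=O(T^{0.04})$, and (5) improves to
$$G_T,\ \hat G_T=a_T+O(T^{0.3}).\tag{6}$$

**Step 2: the conservation law.** Define
$$v_{T,i}=\pi_ie^{\eta(x_ia_T-x_i^2u_T)},\qquad\Psi_T=\sum_i\ell_iv_{T,i},\qquad q_i=\ell_iv_{T,i}/\Psi_T.$$
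By Lemma 3 with $\theta=1$, the inactive indices are equally negligible for these weights. For active indices, (4) and (6) give $w_{T,i}=v_{T,i}(1+O(T^{-0.18}))$ uniformly. It follows that
$$\sum_i\ell_iw_{T,i}\sim\Psi_T,\qquad\bar x_T=\tilde x_T+O(T^{-0.66}),\qquad\text{where }\tilde x_T=\frac{\sum_iv_{T,i}x_i}{\sum_iv_{T,i}}.$$

By the definitions of $a_T$ and $u_T$,
$$\frac{\Psi_{T+1}}{\Psi_T}=\sum_iq_ie^{\eta b_Tx_i(\bar x_T-x_i)}=1+\eta b_T\sum_iq_ix_i(\bar x_T-x_i)+O(T^{-1.92}).$$
Because $q_ix_i$ is proportional to $v_{T,i}$, the linear term nearly cancels:
$$\sum_iq_ix_i(\bar x_T-x_i)=(\bar x_T-\tilde x_T)\sum_iq_ix_i=O(T^{-1.14}).$$
These errors are summable, so $\Psi_T$ has a finite positive limit. This proves part 1.

**Step 3: the location of the level curve.** Now put $y=a_T/(2u_T)$, $H=\eta u_Ty^2$, $s_i=x_i/y$ and $h_T=h(\sqrt T)$. Then
$$\Psi_T=\sum_i\pi_i\ell_i\,e^{Hs_i(2-s_i)}.$$
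For each fixed $i$ the exponent tends to $-\infty$, because $a_T=o(T)$. By dominated convergence, the terms whose exponents are below any fixed constant contribute $o(1)$. Every exponent is at most $H$, so $H\to\infty$. In particular $1/y=\sqrt{\eta u_T/H}\le\sqrt T$ eventually.

For any $\kappa\in(0,1)$, the window $1/y\le\ell_i\le(1+\kappa)/y$ gives
$$\Psi_T\ge\exp\big((1-\kappa^2)H-(1+o(1))h_T\big).$$
Since $\Psi_T$ is bounded, $H\le(1+o(1))h_T=O(\log T)$.

For the reverse inequality, the terms with $s_i\le1/H$ or $s_i\ge2$ have exponent at most $2$, so they contribute $o(1)$. The remaining sizes lie within a factor $O(\sqrt{\log T})$ of $\sqrt T$, and on that range $h\sim h_T$. They are covered by $O(\log H)$ dyadic windows, so their total mass $\sum\pi_i\ell_i$ is $e^{-(1+o(1))h_T}$. Hence
$$\Psi_T\le o(1)+e^{H-(1+o(1))h_T}.$$
Since $\Psi_T$ has a positive limit, $H\sim h_T$. Therefore $1/y\sim L_T$ and $a_T\sim2u_T/L_T$. With (6), this proves part 3.

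**Step 4: concentration and regret.** By the same estimate, the terms with $|s_i-1|>\kappa$ contribute at most $o(1)+e^{(1-\kappa^2)H-(1+o(1))h_T}=o(1)$. For $s>3$ we have $se^{Hs(2-s)}\le se^{-Hs}$, which tends to zero uniformly. Thus $\sum_iq_i|s_i-1|\to0$, and
$$\frac{\sum_iv_{T,i}|\ell_iy-1|}{\sum_iv_{T,i}}=\frac{\sum_iq_i|1-s_i|}{\sum_iq_is_i}\to0.$$
The comparison in Step 2 transfers this limit from $v$ to $w$, which proves part 2.

Finally, Lemma 3 now applies to $w$ with $z_T=T^{-1/2}\log T$, so $Q_T=O(\log^3T)$. Since $D_t\ge0$, the regret is at most
$$2CQ_T+\sup_x(xG_T-cTx^2)=2CQ_T+\frac{G_T^2}{4cT}=O(\log^3T).\qquad\square$$

## 5. A Work Lower Bound for Every Learning Rate

Theorem 2 is asymptotic and holds $\eta$ fixed. The next result treats a finite list with equal initial weights, and allows $\eta$ to depend on the tensor and on the horizon.

**Theorem 3.** *Let Assumption 1 hold and let $D_0>0$. Take $\ell_i=2^{i-1}\ell_1$ and $\pi_i=1$ for $1\le i\le N$. For every $\gamma\in(0,\frac12)$ there is a constant $c_\gamma>0$, independent of $N$, $\eta$ and $T$, such that*
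$$\mathbb EG_T\ge\frac{c_\gamma}N\max\Big\{T^{1/2-\gamma},\ \min\big(T,\sqrt{T/\eta}\big)\Big\}.\tag{7}$$
*Moreover, $\mathbb EG_T/T\le\delta\le1$ implies $\mathbb EW_T\ge c_\gamma N^{-2}\delta^{-3+4\gamma}$.*

A list of length $N=O(\log(1/\delta))$ already contains a fixed size that needs only $O(\delta^{-2})$ work. CPD-MWU is slower than this member of its own list by a factor of nearly $1/\delta$.

The regret bound of (Gittens et al., 2020) uses $\eta=\sqrt{2\varepsilon\ln N/T}$. With that choice, (7) forces $T=\Omega(\delta^{-4}/(N^4\ln N))$. The bound $\mathbb EW_T=\Omega(T/\delta)$, proved next, then gives the fourth row of Table 1.

*Proof.* Let $\Sigma=\sum_{t<T}\mathbb Ex_{i_t}$. By (2), $\mathbb EG_T\ge c\Sigma-O(1)$. Since also $G_T\ge D_0$, we have $\mathbb EG_T=\Omega(\Sigma)$. If $\mathbb EG_T\le\delta T$, Cauchy–Schwarz gives
$$\mathbb EW_T\ge T^2/\Sigma=\Omega(T/\delta),$$
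while (7) gives $T=\Omega((N\delta)^{-2/(1+2\gamma)})$. So the work bound follows from (7), which we prove by bounding $\Sigma$ from below.

**Small learning rates.** Let $j$ be the first index with $x_j\le(\eta T)^{-1/2}$, or $j=N$ if there is none. Then $x_j\ge\min(x_1,\frac12(\eta T)^{-1/2})$.

Suppose $j<N$. For $k>j$, (3) gives $w_{t,k}/w_{t,j}\le e^{\eta x_j\Xi_{t,j}}$. By Jensen's inequality, for $t<T$,
$$\Pr(i_t\le j)\ge N^{-1}e^{-\eta x_j\mathbb E\Xi_{t,j}}\ge N^{-1}e^{-2C}.$$
This probability bound is trivial if $j=N$. Thus $\Sigma\ge e^{-2C}Tx_j/N$, which proves the second bound in (7). It also proves the first when $\eta\le T^\gamma$.

**Large learning rates.** Let $\eta>T^\gamma$. Since $G_T\ge D_0$ and $\Sigma\ge Tx_N$, we may assume that $T$ is large, $N\le\sqrt T$, and $x_N<T^{-1/2-\gamma}$.

Put $\kappa=c\gamma/(72C)$. We will choose, in this order, a small $x_*=2^{1-m}/\ell_1$ and large $\Lambda$, $t_1$ and $t_0$, all independent of $N$, $\eta$ and $T$. For large $T$ we have $m\le N$. Define
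$$\alpha_t=\sum_{s<t}b_s\min(x_{i_s},x_*).$$
We claim that the following events hold simultaneously with probability at least $\varepsilon/2$.

- (a) $\hat G_t\ge D_0$ for all $t\ge1$.
- (b) $Y\le\Lambda$.
- (c) $\hat G_t\ge(1-\kappa)\alpha_t-\Lambda$ for all $t$.
- (d) $\Gamma_{t,i_t}\ge\max_i\Gamma_{t,i}-T^{-\gamma/2}$ for all $t<T$.

Event (a) holds if $\zeta_0\ne0$, which has probability $\varepsilon$. Event (b) fails with probability $O(\Lambda^{-4})$. Event (d) fails with probability at most $NTe^{-T^{\gamma/2}}$.

For (c), Assumption 1 gives two lower bounds on $\mathbb E_s\min(\xi_{s,i},1)$. The inequality $\min(\xi,1)\ge\xi-\xi^2$ gives $b_sx_i-O(x_i^2)$. The inequality $\min(\xi,1)\ge\xi/(1+\xi)$ and Cauchy–Schwarz give $\Omega(x_i)$. Use the first when $x_i$ is below a small constant, and the second otherwise. For small enough $x_*$, this shows that
$$\mathbb E_s\min(\xi_{s,i},1)\ge(1-\kappa/3)\,b_s\min(x_i,x_*)\quad\text{for all }i.$$
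Next, $D_{s+1}=\xi_s+g_s-g_{s+1}$ implies $\min(D_{s+1},2)\ge\min(\xi_s,1)+g_s-g_{s+1}$. Summing,
$$\sum_{s<t}\min(D_s,2)\ge\sum_{s<t}\min(\xi_s,1)-2.$$
Apply (M3) with $\kappa/3$ to $\zeta_s\min(D_s,2)$, and to $\min(\xi_s,1)$ conditioned on the past and $i_s$. Chaining the bounds shows that (c) fails with probability $O(1/\Lambda)$. This proves the claim, and we now work on the intersection of the four events.

*The first iterations.* Put $d=D_0/(8C)$. For $t_1\le t<t_0$ and large $T$, there is an index $k$ with $d/(2t)<x_k\le d/t$. If $t_1$ is large, then $u_tx_k+e_t(x_k)/x_k\le D_0/4$. So (4) and (a) give $\Gamma_{t,k}\ge\frac34x_k\hat G_t$.

Every $j>k$ has $\Gamma_{t,j}\le\frac12x_k\hat G_t$. The difference is at least $dD_0/(8t_0)$, so for large $T$ event (d) forces $x_{i_t}\ge x_k>d/(2t)$. Since the harmonic series diverges, we can choose $t_0$ so that $\alpha_{t_0}\ge\max(1,\Lambda/\kappa)$. Then (c) gives
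$$\hat G_t\ge(1-2\kappa)\alpha_t\qquad(t\ge t_0).\tag{8}$$

*The remaining iterations.* Put
$$y_t=\frac{(1-3\kappa)\alpha_t}{2u_t}\le\frac{x_*}2,\qquad\psi_t=\max_{m\le k\le N}u_t(2y_tx_k-x_k^2)\le u_ty_t^2.$$
If $y_t\ge x_N$, the doubling list contains an $x_i\in(y_t/2,y_t]$. A maximizer $x_k$ is a nearest point to $y_t$, so in that case
$$y_t/2\le x_k\le3y_t/2,\qquad\psi_t\ge\tfrac34u_ty_t^2.\tag{9}$$
This applies at $t_0$ when $T$ is large, so $\psi_{t_0}$ is at least a positive constant.

We show by induction that $\psi_t\ge T^{-\gamma/4}$ for $t_0\le t\le T$. Suppose this holds up to some time $t<T$. Then $y_t\ge\sqrt{\psi_t/u_t}>x_N$, so (9) holds. Also $x_k=\Omega(1/t)$, because $\alpha_t\ge1$. Therefore, by the choice of $x_*$ and $t_0$,
$$\frac{e_t(x_k)}{u_tx_k^2}=O(x_*+\Lambda t^{-0.1})\le\frac\kappa8.$$

For $j>k$, use (4), (8), the maximality of $k$, and the monotonicity of $e_t$. Since $\alpha_t\ge u_tx_k$, we obtain
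$$\Gamma_{t,k}-\Gamma_{t,j}\ge(x_k-x_j)\kappa\alpha_t-2e_t(x_k)\ge\frac\kappa4u_tx_k^2\ge\frac\kappa{16}\psi_t>T^{-\gamma/2}.$$
By (d), $x_{i_t}\ge x_k$, and hence $\alpha_{t+1}\ge\alpha_t+b_tx_k$. Evaluating the maximand in $\psi_{t+1}$ at the same $k$ and using (9),
$$\psi_{t+1}\ge\psi_t-3\kappa b_tx_k^2\ge\Big(1-\frac{9\kappa b_t}{u_t}\Big)\psi_t\ge\Big(1-\frac\gamma{8t}\Big)\psi_t.$$
Multiplying these inequalities from time $t_0$ gives $\psi_{t+1}=\Omega(T^{-\gamma/8})$. This closes the induction for large $T$.

We conclude that $\alpha_T\ge2\sqrt{u_T\psi_T}=\Omega(T^{1/2-\gamma})$ with probability at least $\varepsilon/2$. Since $\Sigma\ge\mathbb E\alpha_T/C$, the proof is complete. □

## 6. Effect of the Runtime Normalization

The division by runtime in (1) is meant to favor efficient steps. Deleting it restores the exponent in the first row of Table 1, under the same accounting of work.

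**Proposition 1.** *Let Assumption 1 hold, let the list contain all integers from $\ell_1$ on, and take $\pi_i=\ell_i^{-3}$. If the denominator $\ell_i$ is removed from (1), then almost surely $G_T=O(\log T)$ and $W_T=O(T^2)$.*

*Proof.* The factor $e^{\eta\hat G_t}$ is now common to all the weights, so $p_{t,i}\propto\ell_i^{-3}e^{-\eta\Xi_{t,i}}$. By Lemma 2 and Assumption 1, $\Xi_{t,i}\asymp t/\ell_i$ for large $t$, uniformly over $\ell_i\le t$. The sizes in $(t/2,t]$ therefore make the normalizing sum $\Omega(t^{-2})$.

For $k\in\{2,4\}$ we have $\ell_i^{-k}e^{-\eta\Xi_{t,i}}=O(\max(t,\ell_i)^{-k})$. Summing over $i$ gives $\mathbb E_t\ell_{i_t}=O(t)$ and $\mathbb E_tx_{i_t}=O(1/t)$. The claims follow from the definition of $W_T$, (2) and (M1). □

With the same list and initial weights, Theorem 2 shows that the original loss needs work of order $\delta^{-3}\log(1/\delta)$. The undivided loss needs only $O(\delta^{-2}\log^2(1/\delta))$.
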